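# BATCH-ADAPTED MIRROR DESCENT CAN TRACK ANY DISSIPATIVE FLOW IN A NOISELESS β-DIVERGENCE FACTOR UPDATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fiber-sampled stochastic mirror descent for canonical polyadic decomposition (CPD) has been analyzed with a fixed kernel. The kernel supplied by Jensen's inequality, however, changes with every batch. We show that this change permits essentially arbitrary dynamics. For every β, every batch size $B\ge2$, and every dissipative $C^1$ vector field on $\mathbb R^d$, we construct a noiseless problem with $4d+1$ components, one unknown factor, and a unique stationary point. A fixed log-linear function of the iterates follows the given flow, to prescribed accuracy, on all time windows of prescribed length. This holds with high probability, from a prescribed compact set of positive starting points, for sufficiently small diminishing steps. The instances are ill-conditioned and have many more than $B$ fibers. With all factors unknown, we give a $2\times2\times2$ integer tensor of rank two that the Kullback–Leibler (KL) update, with two or three fibers and diminishing steps, almost surely fails to fit from almost every start.

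**Index Terms**— Tensor decomposition, β-divergence, mirror descent, multiplicative updates, dynamical universality

## 1. INTRODUCTION

The β-divergence is a standard loss for factoring nonnegative matrices and tensors. Pu, Ibrahim, Fu, and Hong [1, 2] minimize it by sampling a few fibers and taking a mirror descent (MD) step on one factor. Their Theorem 1 in [1] asserts convergence to stationarity in expectation, and its analysis uses a single reference kernel. Their Lemma 1 builds a kernel that majorizes the *sampled* loss, and their synthetic experiment takes its kernel coefficients from that lemma. It is natural to ask whether the theorem extends to such batch-adapted kernels, at least for large batches, noiseless data, or convex subproblems.

These kernels give relaxed mini-batch versions of the multiplicative updates in [3]; related schemes appear in [4, 5]. Sample-dependent scaling is known to cause trouble. Ordered-subsets expectation maximization [6] can fail on consistent data when its subsets are unbalanced [7], and the convergent relaxed methods of [8] use a scaling common to all subsets. Adam can converge to a wrong point [9]. Multiplicative weights can be chaotic at a constant step size [10]. These results do not determine what can happen with uniformly random batches of any size, exact data, and vanishing steps.

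In this paper, we show that every dissipative flow can be approximated in that regime, already when all factors but one are known. The problem is then strictly convex for $1\le\beta\le2$, and no step increases its sampled loss. Yet the iterates can remain wrong by any prescribed factor, circle the solution forever, or track the Lorenz flow. Hence the convergence theorem of [1] does not extend to batch-adapted kernels for any β or any fixed batch size. A separate example shows failure when all factors are unknown.

Results of this type go back to Smale's theorem on competing species [11], and one is known for learning in games [12]. We borrow Smale's idea of placing the desired dynamics on an attracting manifold. In those works the interactions can be chosen freely. Here every fiber loss has the same global minimizer, and the interactions must come from the normalization of the batch.

## 2. BATCH-ADAPTED UPDATES UNDER β-DIVERGENCE

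Consider a positive tensor $X=\sum_{r=1}^R A_1(:,r)\circ A_2(:,r)\circ A_3(:,r)$. The β-divergence is determined by $d_\beta(x,x)=0$ and $\partial_yd_\beta(x,y)=y^{\beta-2}(y-x)$. Each iteration of [1, Algorithm 1] draws a mode $n$ and a set $\mathcal F$ of $B$ mode-$n$ fibers, both uniformly, and updates $A_n$.

Let $a$ be a row of $A_n$, and let $x$ be the corresponding column of the unfolded data. Let $H\in\mathbb R^{J\times R}$, with rows $h_j$, be the Khatri–Rao product of the other factors, and put $y=Ha$. The sampled loss $\sum_{j\in\mathcal F}d_\beta(x_j,y_j)$ has partial derivatives $D_r-U_r$, where

$$U_r=\sum_{j\in\mathcal F}h_{jr}x_jy_j^{\beta-2},\qquad D_r=\sum_{j\in\mathcal F}h_{jr}y_j^{\beta-1}.$$

Applying Jensen's inequality to the convex part and linearizing the concave part gives a separable majorizer [1, 3]. Its derivative at the trial value $\psi a_r$ is listed in Table 1. Up to affine terms, it is an entrywise multiple of $a^{\beta-1}$ for $\beta<1$, of $-\log a$ for $\beta=1$, and of $a^\beta$ for $\beta\ge2$, as in [1, Table 1].

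An MD step of size $\eta$ with this kernel sets that derivative equal to $(1-\eta)(D_r-U_r)$. The update is therefore

$$a_r^{t+1}=a_r^t\,\Psi(\eta_t,U_r/D_r).\tag{1}$$

This is how we read the experiment in [1, Section 4.1], with the kernel exponent taken from the table it cites.

**Table 1.** Batch-adapted updates, with $\log\Psi(\eta,z)=\eta g(z)+O(\eta^2)$.

| β | Derivative of majorizer | $\Psi(\eta,z)$ | $g(z)$ |
|---|---|---|---|
| $\beta\le1$ | $D_r-U_r\psi^{\beta-2}$ | $(1-\eta+\eta/z)^{-1/(2-\beta)}$ | $\frac{1-1/z}{2-\beta}$ |
| $1<\beta<2$ | $D_r\psi^{\beta-1}-U_r\psi^{\beta-2}$ | root of $\psi^{\beta-2}(\psi-z)=(1-\eta)(1-z)$ | $\frac{z-1}{\beta-1+(2-\beta)z}$ |
| $\beta\ge2$ | $D_r\psi^{\beta-1}-U_r$ | $(1-\eta+\eta z)^{1/(\beta-1)}$ | $\frac{z-1}{\beta-1}$ |

For $\eta\le1$, these updates do not increase the sampled loss, and $\Psi(\eta,z)$ lies between $1$ and $z$. The main theorem needs only the following property, which also covers the scaled entropy update $\Psi=e^{\eta(z-1)}$.

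**Assumption 1.** *As $\eta\to0$, $\log\Psi(\eta,z)=\eta g(z)+O(\eta^2)$ locally uniformly in $z>0$. The function $g$ is real analytic, has the sign of $z-1$, and satisfies $\gamma:=g'(1)>0$. If β is an integer with $\beta\ge2$, then $g(z)=\gamma(z-1)$.*

In the *known-factor problem*, the constraint sets of $A_2$ and $A_3$ are the singletons $\{H\}$ and $\{\mathbf 1^T\}$, and $A_1$ has one row $a$. Only iterations with $n=1$ change anything. Suppose $H$ is positive with full column rank and $x=Ha^*$. The full loss $F$ then satisfies

$$\langle\nabla F(a),a-a^*\rangle=\sum_jy_j^{\beta-2}(y_j-x_j)^2>0\qquad(a\ne a^*).$$

Thus $a^*$ is the only stationary point over any convex set of positive vectors containing it.

## 3. REALIZING A PRESCRIBED FLOW

Fix β, $B\ge2$, and $\Psi$ satisfying Assumption 1. Put $b=B-1$ and $R=4d+1$. Divide the $R$ coordinates into a spare coordinate and $d$ blocks of four. Let $u_k$ equal $(1,-2,2,-1)$ on block $k$ and zero elsewhere. The iterates are observed through

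$$\zeta(a)=(u_k^T\log a)_{k=1}^d\in\mathbb R^d,$$

which is unchanged when $a$ is rescaled. Write $a=mp$, where $m=\mathbf 1^Ta$.

### 3.1. Fiber Design

The flow will be placed on the set of points

$$p(s)=\frac1R\Big(\mathbf 1+\sum_ks_ku_k\Big),\qquad s\in(-\tfrac12,\tfrac12)^d.$$

Since $\zeta_k(p(s))=\log\frac{1+s_k}{1-s_k}+2\log\frac{1+2s_k}{1-2s_k}$, the map $s\mapsto\zeta(p(s))$ is a homeomorphism onto $\mathbb R^d$. The true factor will be $a^*=p(s^*)$ for a suitable $s^*$.

For each block, take three vectors that equal

$$(2,1,0,0),\qquad(0,0,1,2),\qquad(0,1,1,0)\tag{2}$$

on that block and vanish on the other blocks. Choose their spare coordinates so that each sums to zero. The resulting vectors $q_1,\dots,q_{3d}$ form a basis of $\{\mathbf 1,u_1,\dots,u_d\}^\perp$. Let $Q$ have these rows and put $e=Qp$. A positive probability vector has the form $p(s)$ exactly when $e=0$.

The matrix $H$ has three kinds of rows, governed by small parameters $\tau,\epsilon>0$. Every row satisfies $h^Ta^*=1$, so $x=\mathbf 1$.

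- **Pinning fibers:** each vector $\mathbf 1+\tau q_j$ makes up a fraction $\epsilon^2$ of the rows. These drive $e$ toward zero.
- **Steering fibers:** finitely many vectors $h^{(i)}$ make up fractions $\epsilon^3\omega_i$. These produce the desired drift.
- **Background fibers:** all remaining rows equal $\mathbf 1$. These drive $m$ toward one.

We take $\epsilon$ and $\omega_i>0$ rational. We then choose $J$ so that all counts are integers and at least $B$ rows are background fibers.

Suppose $m=1$ and a batch consists of $b$ background fibers and one fiber $h$. Then $g(U_r/D_r)=G(h_r,h^Tp)$, where

$$G(\upsilon,y)=g\Big(\frac{b+\upsilon y^{\beta-2}}{b+\upsilon y^{\beta-1}}\Big)=\sum_{l\ge1}c_l(\upsilon)(y-1)^l\quad\text{near }y=1,\qquad c_1(\upsilon)=-\frac{\gamma\upsilon}{b+\upsilon}.$$

Define

$$\kappa=\frac{c_1(1+2\tau)-c_1(1)}{c_1(1+\tau)-c_1(1)}=\frac{2(B+\tau)}{B+2\tau}\in(1,2).$$

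Let $L$ be the $d\times R$ matrix whose $k$th row equals $(1,-\kappa,\kappa,-1)$ on block $k$ and zero elsewhere. Applying $c_l$ and $G(\cdot,y)$ entrywise, and checking the three patterns in (2), we obtain

$$L\mathbf 1=0,\qquad L\,c_1(\mathbf 1+\tau q_j)=0.\tag{3}$$

So the pinning fibers preserve $L\log a$ to first order in $e$. On compact sets of positive vectors, $L\log a=\zeta(a)+O(\tau)$.

### 3.2. Attainable Drifts

At the point $p(s)$, a steering fiber $h$ moves $L\log a$ with velocity

$$F_h(s)=L\,G\big(h,h^Tp(s)\big).$$

Frequencies cannot be negative, so only nonnegative combinations of these fields are available. They suffice.

**Lemma 1.** *Let $S\subset(-\frac12,\frac12)^d$ be compact with $s^*\in S$, and let $0<\delta<1$. Every continuous $W:S\to\mathbb R^d$ with $W(s^*)=0$ is a uniform limit of nonnegative combinations of fields $F_h$ with $h^Ta^*=1$ and $\|h-\mathbf 1\|_\infty<\delta$.*

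*Proof.* We first check that no $c_l$ is constant. It is analytic on $(-b,\infty)$, and

$$c_l(0)=0,\qquad c_l'(0)=-\frac\gamma b\binom{\beta-2}{l-1}.$$

The derivative is nonzero unless β is an integer with $\beta\ge2$. In that case $g(z)=\gamma(z-1)$, so $c_l(\upsilon)\to\gamma(-1)^l\ne0$ as $\upsilon\to\infty$.

We now argue by duality, as in [13]. Let $\mu$ be a continuous linear functional on $C(S,\mathbb R^d)$ with $\mu(F_h)\ge0$ for every permitted $h$. By the Hahn–Banach and Weierstrass theorems, it is enough to show that $\mu$ annihilates all homogeneous polynomial fields in $\Delta=s-s^*$ of each degree $l\ge1$. Assume this for the positive degrees below $l$.

For $\xi\in\mathbb R^d$, put $v_\xi=\sum_k\xi_k(Ru_k/10-s_k^*\mathbf 1)$, so that $v_\xi^Tp(s)=\xi^T\Delta$. For small $\theta,\nu>0$, the vector $h=\mathbf 1+\theta q_j+\nu v_\xi$ is permitted, and

$$F_h(s)=\sum_{i=1}^l\nu^i(\xi^T\Delta)^i\,Lc_i(h)+O(\nu^{l+1})$$

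uniformly on $S$. The functional annihilates the terms with $i<l$. Dividing by $\nu^l$ and letting $\nu\downarrow0$ gives

$$\mu\big((\xi^T\Delta)^l\,Lc_l(\mathbf 1+\theta q_j)\big)\ge0.\tag{4}$$

Write $C(\theta)=c_l(1+\theta)-c_l(1)$, and let $\iota_k$ be the $k$th unit vector. For the first two patterns of (2) in block $k$, the vector $Lc_l(\mathbf 1+\theta q_j)$ takes the two opposite values

$$\pm\big(C(2\theta)-\kappa C(\theta)\big)\iota_k.$$

Since $C$ is analytic and nonconstant, it has a leading term $\chi\theta^i$ with $\chi\ne0$ and $i\ge1$. The leading term of $C(2\theta)-\kappa C(\theta)$ is then $\chi(2^i-\kappa)\theta^i$, which is nonzero because $\kappa<2$. Hence (4) gives $\mu((\xi^T\Delta)^l\iota_k)=0$ for all $\xi$ and $k$. The $l$th powers of linear forms span the homogeneous polynomials of degree $l$, which completes the induction. ∎

**Remark 1** (Role of the normalization). *If $c_1$ were linear, then $\kappa=2$ and the induction would fail at $l=1$. The curvature of $\upsilon/(b+\upsilon)$ arises because a fiber contributes to its own normalizer. It is nonzero for every $B\ge2$. When $B=1$, all entries of $a$ receive the same multiplier, and $\zeta(a^t)$ never moves.*

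### 3.3. Analysis of the Iterates

Call a $C^1$ field $V$ on $\mathbb R^d$ *dissipative* if $\langle V(w),w\rangle<0$ for all sufficiently large $|w|$. Such a field has a zero and a forward flow $\Theta_\sigma$, defined for all $\sigma\ge0$.

**Theorem 1.** *Let $\beta\in\mathbb R$ and $B\ge2$, and let Assumption 1 hold. Let $V$ be dissipative with $V(w^*)=0$, let $\mathcal K\subset(0,\infty)^{4d+1}$ be compact, and let $0<\delta<1/4$. There exist*

- *a positive $a^*$ with $\zeta(a^*)=w^*$,*
- *a matrix $H$ of full column rank with entries in $(1-\delta,1+\delta)$,*
- *constants $c,\bar\eta>0$ and a compact set $\mathcal K'\subset(0,\infty)^{4d+1}$*

*with the following property. Run (1) on the known-factor problem with $x=Ha^*$, from any $a^0\in\mathcal K$, with $0<\eta_t\le\bar\eta/\log(t+2)$ and $\sum_t\eta_t=\infty$. Put $\sigma_t=c\sum_{i<t}\eta_i$. With probability at least $1-\delta$, all iterates lie in $\mathcal K'$ and*

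$$\big|\zeta(a^{t'})-\Theta_{\sigma_{t'}-\sigma_t}(\zeta(a^t))\big|\le\delta\quad\text{for all }t\le t'\text{ with }\sigma_{t'}-\sigma_t\le1/\delta.\tag{5}$$

The main step is the corresponding statement for the mean dynamics

$$\tfrac{d}{dt}\log a=f(a),\qquad f_r(a)=\mathbb E_{\mathcal F}\,g(U_r/D_r).\tag{6}$$

Choose $s^*$ with $\zeta(p(s^*))=w^*$. Choose $\rho$ such that $\langle V(w),w\rangle<0$ for $|w|\ge\rho$ and $|\zeta|\le\rho$ on $\mathcal K$. Centered balls of radius at least $\rho$ are forward invariant under $\Theta$. Choose $T\ge1/\delta$ such that $\Theta_T$ maps the ball of radius $\rho+2$ into that of radius $\rho+1$.

Put $S=\{s:|\zeta(p(s))|\le\rho+3\}$ and $K(p)=\sum_ra_r^*\log(a_r^*/p_r)$. Choose $m_0>1$ and $K_0>\max_SK(p(s))$ so that $\mathcal K$ lies in the compact set

$$\Omega=\{a:\ 1/m_0\le m\le m_0,\ K(p)\le K_0,\ |\zeta(a)|\le\rho+2\}.$$

**Lemma 2.** *For every $0<\alpha<1/4$, the construction yields an $H$ of full column rank, with entries in $(1-\delta,1+\delta)$, for which the following holds in the time variable $\sigma=B\epsilon^3t$. Every solution of (6) starting in $\Omega$ exists for $\sigma\le3T$ and satisfies $|\zeta(a)-\Theta_\sigma(\zeta(a(0)))|\le\alpha$ there. For $T\le\sigma\le3T$, it lies in the interior of $\Omega$.*

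*Proof.* We choose $\tau<\delta/3$ first, then the steering fibers, and finally $\epsilon$. Constants denoted $C_0$ or $\lambda$ are positive and independent of all three choices. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$ and may depend on the first two.

Given $\tau$, Lemma 1 supplies steering fibers and positive rational weights with

$$\Big|\sum_i\omega_iF_{h^{(i)}}(s)-V(\zeta(p(s)))\Big|<\tau\qquad(s\in S).\tag{7}$$

The background and pinning fibers span $\{u_1,\dots,u_d\}^\perp$. Add the steering fibers $\mathbf 1+\nu v_{\iota_k}$, $k\le d$, with $\nu$ and their weights small. This gives $H$ full column rank and preserves (7).

The estimates below hold up to $\sigma=3T$ or the first exit from the compact set

$$\Omega'=\{1/(2m_0)\le m\le2m_0,\ K\le K_0+1,\ |\zeta|\le\rho+5/2\}.$$

*Step 1: mass.* A batch contains two or more non-background fibers with probability $O(\epsilon^4)$. A row of frequency $\varphi$ is its only non-background fiber with probability $B\varphi+O(\epsilon^4)$. Hence

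$$\begin{aligned}f(a)={}&\pi_0\,g(1/m)\mathbf 1+B\epsilon^2\sum_jG(\mathbf 1+\tau q_j,1+\tau e_j)\\&+B\epsilon^3\sum_i\omega_iG\big(h^{(i)},h^{(i)T}p\big)+O(\epsilon^2|m-1|+\epsilon^4),\end{aligned}\tag{8}$$

where $\pi_0=1-O(\epsilon^2)$. In particular, $\dot m=m\,g(1/m)+O(\epsilon^2)$. By Assumption 1, for small $\epsilon$ the mass remains in $[1/m_0,m_0]$, and

$$|m(t)-1|=O(e^{-\lambda t}+\epsilon^2).\tag{9}$$

The remaining quantities obey

$$\dot p=\Sigma(p)f,\qquad\dot K=(p-a^*)^Tf,\qquad\tfrac d{dt}L\log a=Lf,$$

with $\Sigma(p)=\operatorname{diag}(p)-pp^T$. Multiples of $\mathbf 1$ in $f$ affect none of them.

*Step 2: pinning.* The function $G(\upsilon,y)-G(1,y)$ vanishes when $\upsilon=1$ and when $y=1$. With $\gamma_0=-c_1'(1)=\gamma b/B^2>0$, Taylor's theorem gives

$$\big|G(\mathbf 1+\tau q_j,1+\tau e_j)-G(1,1+\tau e_j)\mathbf 1+\gamma_0\tau^2e_jq_j\big|\le C_0\tau^3|e_j|.\tag{10}$$

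The same function differs from $(c_1(\upsilon)-c_1(1))(y-1)$ by at most $C_0|\upsilon-1|(y-1)^2$. Thus (3) gives

$$\big|L\,G(\mathbf 1+\tau q_j,1+\tau e_j)\big|\le C_0\tau^3e_j^2.\tag{11}$$

The kernel of $\Sigma(p)$ is spanned by $\mathbf 1$, so $Q\Sigma(p)Q^T$ is uniformly positive definite on $\Omega'$. For small $\tau$, (8) and (10) imply

$$e^T\dot e\le-\lambda\tau^2\epsilon^2|e|^2+|e|\,O(\epsilon^2|m-1|+\epsilon^3).$$

Together with (9), this yields

$$|e(t)|\le C_0\exp(-\lambda\tau^2\epsilon^2t)+O(\epsilon).\tag{12}$$

*Step 3: transient.* Let $t_1=\epsilon^{-5/2}$, which corresponds to $\sigma=o(1)$. By (9) and (12),

$$\int_0^{t_1}\epsilon^2\tau^3|e|\,dt\le C_0\tau+o(1),\qquad\int_0^{t_1}(\epsilon^2|m-1|+\epsilon^3)\,dt=o(1).$$

Since $Qa^*=0$, the main term in (10) contributes $-B\gamma_0\epsilon^2\tau^2|e|^2\le0$ to $\dot K$. So $K$ increases by at most $C_0\tau+o(1)$ on $[0,t_1]$. By (11) and the boundedness of $e$, the change in $L\log a$ has the same bound.

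*Step 4: slow motion.* For $t\ge t_1$ we have $|m-1|=O(\epsilon^2)$ and $|e|=O(\epsilon)$. Therefore $p=p(s)+O(\epsilon)$ for some $s$. This $s$ lies in $S$ because $|\zeta(p)|\le\rho+5/2$. In particular, $K(p)<K_0$ for small $\epsilon$.

By (11), the pinning fibers now contribute $O(\epsilon^4)$ to $Lf$. Equations (7) and (8) give

$$\Big|\frac d{d\sigma}L\log a-V(\zeta(a))\Big|\le\tau+o(1).$$

Combining this with Step 3 and $|L\log a-\zeta(a)|\le C_0\tau$, we get

$$\Big|\zeta(a(\sigma))-\zeta(a(0))-\int_0^\sigma V(\zeta(a))\,d\sigma'\Big|\le C_0\tau+o(1).$$

Gronwall's inequality makes the tracking error at most $\alpha$ once $\tau$, and then $\epsilon$, are small. Consequently $|\zeta|\le\rho+2+\alpha$ and $K<K_0+1$, so the solution never reaches the boundary of $\Omega'$. For $\sigma\ge T$, we have $m=1+o(1)$, $K<K_0$, and $|\zeta|\le\rho+1+\alpha$. This places the solution in the interior of $\Omega$. ∎

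To pass to the iterates we use the standard averaging estimate of stochastic approximation; see [14, Section 4].

**Lemma 3.** *Let $v^{t+1}=v^t+\eta_tY(v^t,\varpi_t)+O(\eta_t^2)$. Assume the $\varpi_t$ are i.i.d. on a finite set, $Y$ is smooth in $v$, and the remainder is locally uniform. Suppose the solutions of $\dot v=\mathbb EY(v,\varpi)$ from a compact set exist up to time $T_0$. For every tolerance there are $C_1,C_2>0$ with the following property. Given that $v^t$ is in the compact set, the iterates stay within the tolerance of the solution from $v^t$ while the elapsed step sum is at most $T_0$, except with probability at most $C_1\exp(-C_2/\sup_{i\ge t}\eta_i)$.*

*Proof.* Stop when the tolerance is first exceeded. Until then, the martingale increments are $O(\eta_i)$, and $\sum\eta_i^2\le T_0\sup\eta_i$. The maximal Azuma–Hoeffding inequality bounds their partial sums by any fixed constant, outside an event of the stated probability. The discretization errors total $O(\sup\eta_i)$, and Gronwall's inequality finishes the proof when $\sup\eta_i$ is small. Otherwise, enlarge $C_1$. ∎

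*Proof of Theorem 1.* Let $\ell$ be a Lipschitz constant of $V$ on the ball of radius $\rho+3$. Apply Lemma 2 with $\alpha=\delta e^{-\ell T}/4$. By compactness, the points reached from $\Omega$ at times $T\le\sigma\le3T$ have positive distance from the complement of $\Omega$.

Apply Lemma 3 to $\log a^t$ with a sufficiently small tolerance. Mode 1 has probability $1/3$, so the mean field is $f/3$, and we set $c=B\epsilon^3/3$. The total exceptional probability is at most $C_1\sum_t(t+2)^{-C_2/\bar\eta}$, which is below $\delta$ for small $\bar\eta$.

Outside this event, each iterate in $\Omega$ starts a window of length $3T$ on which the iterates stay in a fixed compact set and the tracking error is at most $2\alpha$. All iterates at elapsed times in $[T,3T]$ are again in $\Omega$. We may assume $c\eta_t<T$. By induction, $a^0$ and all iterates with $\sigma_t\ge T$ lie in $\Omega$, which proves (5) for these $t$.

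If $0<\sigma_t<T$, both iterates in (5) belong to the first window. Their error is then at most $2\alpha(1+e^{\ell T})\le\delta$. ∎

## 4. EXAMPLES

### 4.1. Known Factors

The Lorenz field is dissipative after a translation, so Theorem 1 applies to it with $R=13$. Simpler fields already prevent convergence. For $Z\ge2$, take

$$V(w)=(1-|w|^2/Z^2)\,w$$

when $d=1$, and add the rotation $(-w_2,w_1)$ when $d=2$. Set $w^*=0$, so that $a^*=\mathbf 1/R$.

**Corollary 1.** *Fix β, $B\ge2$, an update from Table 1, $Z\ge2$, $d\in\{1,2\}$, and a distribution of positive starting points that has a density. For every $\delta'\in(0,1)$, there is a noiseless known-factor problem with $R=4d+1$ and a unique stationary point such that:*

*(i) For step sizes as in Theorem 1, with probability at least $1-\delta'$, we have $\big||\zeta(a^t)|-Z\big|\le1$ for all large $t$. On this event,*

$$\liminf_{t\to\infty}\ \max_r\big|\log(a_r^t/a_r^*)\big|\ge\frac{Z-1}{6\sqrt d}.$$

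*If $d=2$, then $\zeta(a^t)$ also winds around the origin infinitely often.*

*(ii) For the schedule $\eta_t=(t+1)^{-0.02}$ of [1], the same behavior has positive probability. Moreover, $\liminf_t\mathbb E\,\mathcal G(a^t)>0$ for every continuous $\mathcal G\ge0$ that vanishes only at the stationary point.*

*Proof.* Choose a compact $\mathcal K$ of probability at least $1-\delta'/2$ on which $\zeta\ne0$. Enlarge it to contain the segment from each of its points $mp$ to $p$.

The set $\{|w|=Z\}$ attracts compact subsets of $\mathbb R^d\setminus\{0\}$ uniformly. Take $\delta<\delta'/4$ so small that, after time $1/(3\delta)$, the flow keeps both $\zeta(\mathcal K)$ and $\{||w|-Z|\le1\}$ within $1/2$ of this set. Applying (5) on successive windows, with lengths in $[1/(3\delta),1/\delta]$, proves the first claim. The bound on the entries follows from $\|u_k\|_1=6$. The winding follows from (5), since the flow has unit angular speed.

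For (ii), choose $t_0$ such that the schedule after $t_0$ meets the hypothesis of Theorem 1. With positive probability, all earlier mode-1 batches consist of background fibers. They leave $p$ unchanged and move $m$ toward $1$, so a start in $\mathcal K$ remains there. Apply (i) from time $t_0$. On the resulting event, the iterates eventually lie in the compact set $\mathcal K'\cap\{|\zeta|\ge1\}$, which excludes $a^*$. Fatou's lemma gives the last claim. ∎

**Remark 2** (Hypotheses of [1]). *A sufficiently large compact box in the positive orthant is never active on these events. Imposing it makes the constraint sets compact and the sampled gradients bounded, as [1, Theorem 1] requires. The conclusion of that theorem still fails for the batch-adapted kernel.*

**Remark 3** (Scope). *The constructed matrices are very ill-conditioned, $J\gg B$, and the constant $c$ is small. The residual loss is small even when the factor error is large. These are worst-case examples. They contradict neither the experiments of [1] nor a theorem for a fixed kernel.*

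### 4.2. All Factors Unknown

We do not prove universality when all factors are updated, but failure occurs there too. Let

$$A_1^*=A_2^*=\begin{bmatrix}1&1\\1&5\end{bmatrix},\qquad A_3^*=\begin{bmatrix}1&1\\4&5\end{bmatrix},$$

so that

$$X(:,:,1)=\begin{bmatrix}2&6\\6&26\end{bmatrix},\qquad X(:,:,2)=\begin{bmatrix}9&29\\29&129\end{bmatrix}.$$

**Theorem 2.** *Fit this tensor with $R=2$, $\beta=1$, $B\in\{2,3\}$, and the update of Table 1 on all three factors. Suppose $0<\eta_t<1$, $\sum_t\eta_t=\infty$, and $\eta_t\log t\to0$. For Lebesgue-almost every positive initialization, the KL loss tends to zero with probability zero.*

*Proof.* Use the coordinates $v_n(i,r)=\log(A_n(i,r)/A_n^*(i,r))$, modulo the column rescalings that preserve each rank-one term. The updates descend to analytic maps of this vector space, and they fix $0$.

Suppose the loss tends to zero. Normalize the columns of $A_1$ and $A_2$ to unit sum; then $A_3$ is bounded. By Kruskal's theorem [15], every limit point is the true decomposition in one of its two orderings. The increments near these two points vanish, so the iterates converge to one of them. By symmetry, it suffices to exclude $v^t\to0$.

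*Linearization.* Let $\lambda_r(i,j,k)$ be the share of component $r$ in $X(i,j,k)$. To first order, the relative residual is

$$\varrho(i,j,k)=\sum_r\lambda_r(i,j,k)\big(v_1(i,r)+v_2(j,r)+v_3(k,r)\big).$$

To first order, a step subtracts from $v_n(i,r)$ the quantity $\eta_t$ times the batch average of $\varrho$ with weights $h_{jr}$. Write its Jacobian at $0$ as $I-\eta_tM_{n,\mathcal F}$. Only block row $n$ of $M_{n,\mathcal F}$ is nonzero, and its diagonal block is row-stochastic. Hence the Jacobian is invertible. Put $M=\mathbb EM_{n,\mathcal F}$.

For $\xi\in\mathbb R^2$, define $v(\xi)$ by $v_1(1,r)=-v_1(2,r)=\xi_r/2$, $v_2=-v_1$, and $v_3=0$. Then $\varrho(i,i,k)=0$ and $\varrho(1,2,k)=-\varrho(2,1,k)=(\Lambda\xi)_k$, where

$$\Lambda=\begin{bmatrix}1/6&5/6\\4/29&25/29\end{bmatrix},\qquad\det\Lambda=\frac5{174}.$$

Let $\pi_r(j,k)$ be the expected normalized weight of the mode-1 fiber $(j,k)$ for component $r$, counted as zero when it is not sampled. The expected batch averages for the two rows of $A_1$ are $\sum_k\pi_r(2,k)(\Lambda\xi)_k$ and $-\sum_k\pi_r(1,k)(\Lambda\xi)_k$. By antisymmetry, those for $A_2$ are their negatives, and those for $A_3$ vanish. Modulo rescalings,

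$$Mv(\xi)=\tfrac13\,v(\Pi\Lambda\xi),\qquad\Pi_{rk}=\pi_r(1,k)+\pi_r(2,k).$$

The rows of $\Pi$ sum to one, so $\det\Pi=\Pi_{11}-\Pi_{21}$. The fiber weights are $(1,1;4,4)$ for $r=1$ and $(1,5;5,25)$ for $r=2$, with $k=1$ listed first. Enumerating the batches gives Table 2.

**Table 2.** Expected share of the first slice.

| $B$ | $\Pi_{11}$ | $\Pi_{21}$ | Sign of $\det\Pi$ |
|---|---|---|---|
| 2 | $3/10$ | $73/234\approx0.312$ | negative |
| 3 | $2/9$ | $1091/4774\approx0.229$ | negative |
| 4 (all fibers) | $1/5$ | $1/6$ | positive |

For $B=2,3$ we get $\det(\Pi\Lambda)<0$, so $M$ has a negative eigenvalue.

*Avoidance.* We use a cone argument in the spirit of [16]. Split the space into $M$-invariant subspaces $E^-\oplus E^+$, where $E^-\neq\{0\}$ carries the eigenvalues with negative real part. Choose $T_0$ and norms so that $e^{-T_0M}$ expands $E^-$ by at least $4$ and has norm at most $2$ on $E^+$. Use the maximum of the two norms. Any linear map within distance $1$ of $e^{-T_0M}$ preserves the cone $\{|v^-|\ge|v^+|\}$ and at least triples norms in it.

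Group consecutive iterations so that the step sums of the groups tend to $T_0$. Apply Lemma 3 to the recursion for Jacobians at $0$. By the Borel–Cantelli lemma, the Jacobians of the group maps tend almost surely to $e^{-T_0M}$. Each step is the identity plus a term of $C^2$ norm $O(\eta_t)$ near $0$, so the group maps have uniformly bounded second derivatives there. Thus all late group maps have Jacobians within $1$ of $e^{-T_0M}$ throughout a fixed closed ball.

Fix such a sample path and a late group. Consider the points whose orbits lie in this ball at the start of that group and of every later one. Two such points cannot differ by a nonzero vector of $E^-$, since the difference would triple forever. This closed set is therefore null, by Fubini's theorem.

Each finite composition of updates is analytic with a Jacobian determinant that is nonzero at $0$. It therefore pulls null sets back to null sets. A countable union over groups shows that, almost surely, the starting points with $v^t\to0$ form a null set. Fubini's theorem, applied to starting points and sample paths, completes the proof. ∎

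## 5. CONCLUSION

The convergence guarantee for fiber-sampled MD does not extend to kernels obtained by applying Jensen's inequality to the current batch. For every β and every batch size of at least two, these updates with small diminishing steps can track any dissipative flow on a noiseless known-factor problem. A guarantee for them must therefore use further information, such as conditioning, or change the scaling, as in [8]. Whether universality also holds with all factors unknown remains open.
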